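# A short proof of the comparison theorem for optimality systems of the obstacle problem

Claude

*Autonomous unpublished manuscript*

Harder and Wachsmuth ordered the strong, M-, C-, limiting and weak stationarity systems for the optimal control of the obstacle problem. We give a short proof of their theorem, for every bounded open set and in every dimension. Its central assertion is that M-stationary multipliers are limiting normals. We derive this from the bipolar theorem and a one-line inequality, using only textbook facts on Sobolev functions. We also reprove their results on the strictness of the inclusions. In dimension $d\ge2$, we find limiting normals that violate C-stationarity whenever the biactive set has positive capacity; their theorem assumed positive measure.

**Keywords:** obstacle problem, M-stationarity, limiting normal cone, bipolar theorem

**MSC:** 49K20, 49J52, 90C33

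## 1 Introduction

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be bounded and open. This note concerns the problem

$$
\begin{aligned}
\text{minimize}\quad & J(y,u)\\
\text{subject to}\quad & -\Delta y+\lambda=u+f,\qquad (y,\lambda)\in\mathbb K,\qquad u\in U_{\rm ad},
\end{aligned}\tag{1.1}
$$

with a differentiable objective $J$, a closed convex set $U_{\rm ad}\subset L^2(\Omega)$ and $f\in H^{-1}(\Omega)$. The obstacle enters through the cone $K$ of non-negative functions in $H_0^1(\Omega)$, its polar $K^\circ$, and

$$\mathbb K:=\{(y,\lambda)\in K\times K^\circ\mid\langle\lambda,y\rangle=0\}.$$

The usual stationarity systems at a feasible point $(\bar y,\bar u,\bar\lambda)$ have the form

$$J_y(\bar y,\bar u)+\nu-\Delta p=0,\qquad p-J_u(\bar y,\bar u)\in\mathcal N_{U_{\rm ad}}(\bar u),\qquad(\nu,-p)\in\mathcal N^\sharp,$$

where $\mathcal N^\sharp$ is a cone attached to $\mathbb K$ at $(\bar y,\bar\lambda)$. For the cones recalled in Section 3.1, the comparison theorem of [Harder, Wachsmuth, 2017, Theorem 5.6, with Theorems 5.2 and 5.3] states that

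$$\mathcal N^{\rm strong}\subset\mathcal N^{\rm M}\subset\mathcal N^{\rm C}\subset\mathcal N^{\rm weak},\qquad\mathcal N^{\rm M}\subset\mathcal N^{\lim}\subset\mathcal N^{\rm weak}=\mathcal N^{\rm Clarke}.\tag{1.2}$$

The hard step is $\mathcal N^{\rm M}\subset\mathcal N^{\lim}$. Its original proof constructs nearby points of $\mathbb K$ with prescribed inactive sets and controlled strictly active sets. It has three ingredients:

- the theorem that every quasi-open set is the positivity set of a Sobolev function [Kilpeläinen, Malý, 1992];
- estimates for the fine supports of the perturbed multipliers, combined with several truncations;
- a formula for the Fréchet normal cone of $\mathbb K$, which rests on the polyhedricity of $K$ [Mignot, 1976; Franke, Mehlitz, Pilecka, 2016].

Harder and Wachsmuth observed that the second ingredient could be dropped if every quasi-closed set were a fine support. This was later proved in [Rauls, Wachsmuth, 2018, Theorem 3.9]. The resulting argument is the simplest earlier one that we know. It keeps the other two ingredients and needs that additional theorem. The limiting normal cone is also studied in the thesis [Harder, 2021]. We have not compared our proofs with those in the thesis or in the journal version of [Harder, Wachsmuth, 2017].

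Our proof needs none of these ingredients, because it constructs no sets. Given $(\nu,w)\in\mathcal N^{\rm M}$, the bipolar theorem approximates $\nu$ by differences $a-b$ of suitable non-positive functionals. The pair $(a-b,w)$ is then a Fréchet normal at the explicit point

$$(\bar y+t\,w^-,\ \bar\lambda+t\,b)\qquad\text{for every }t>0.$$

The perturbation $\bar y+tw^-$ appears, for $\nu=0$, in [Harder, Wachsmuth, 2017, proof of Theorem 5.2]. Our use of differences resembles the description of limiting normals by differences of faces in the polyhedral case [Dontchev, Rockafellar, 1996].

Section 2 collects the tools, and Section 3 contains the complete proof of (1.2). Section 4 is not needed for (1.2). It reproves the accompanying results on strictness and equality [Harder, Wachsmuth, 2017, Theorems 5.4 and 5.7], without Choquet's capacitability theorem or the homogenization result of [Harder, Wachsmuth, 2018].

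## 2 Notation and preliminaries

We write $\|v\|=\|\nabla v\|_{L^2}$ on $H_0^1(\Omega)$ and use the same symbol for the dual norm. We set $v^\pm=\max(\pm v,0)$. The polar $C^\circ$ of a cone $C$ consists of the functionals that are non-positive on $C$. The bipolar theorem says that $C^{\circ\circ}=\overline C$ for a convex cone $C$ in a reflexive space.

**Sobolev functions and capacity.** As usual, "q.e." means outside a set of capacity zero. We use the following textbook facts. For (P1) see [Heinonen, Kilpeläinen, Martio, 1993, Chapter 1], and for (P2) and (P3) see [Bonnans, Shapiro, 2000, Section 6.4].

- **(P1)** The map $v\mapsto v^+$ is continuous on $H^1(\Omega)$, and $\nabla v^+=\chi_{\{v>0\}}\nabla v$. If $v\in H_0^1(\Omega)$ and $c\ge0$, then $(v-c)^+\in H_0^1(\Omega)$.
- **(P2)** Each $v\in H_0^1(\Omega)$ has a q.e. unique quasi-continuous Borel representative, which we always use. Inequalities between such functions that hold a.e. on $\Omega$ hold q.e. A convergent sequence in $H_0^1(\Omega)$ has a subsequence converging q.e. to its limit.
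- **(P3)** Each $\xi\in K^\circ$ is a non-positive Radon measure that vanishes on sets of capacity zero, and $\langle\xi,v\rangle=\int v\,\mathrm d\xi$ for all $v\in H_0^1(\Omega)$.

If $\xi\in\pm K^\circ$ and $g$ is a Borel function with $|g|\le1$, then $|\int vg\,\mathrm d\xi|\le|\langle\xi,|v|\rangle|\le\|\xi\|\|v\|$. Hence

$$g\xi\in H^{-1}(\Omega),\qquad\|g\xi\|\le\|\xi\|.\tag{2.1}$$

**Convex analysis.** For $v\in K$ let $\mathcal N_K(v):=K^\circ\cap v^\perp$. By (P3), its elements are concentrated on $\{v=0\}$. The following description of the tangent cone goes back to [Mignot, 1976].

**Lemma 2.1.** For every $v\in K$,

$$\mathcal N_K(v)^\circ=\overline{K-\mathbb R_+v}=\{z\in H_0^1(\Omega)\mid z\ge0\text{ q.e. on }\{v=0\}\}.$$

*Proof.* The polar of $K-\mathbb R_+v$ is $\mathcal N_K(v)$, so the first equality is the bipolar theorem. The second set lies in the third by (P2). The third lies in the first by (P3). ∎

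**Variational calculus.** A pair $(\nu,w)\in H^{-1}(\Omega)\times H_0^1(\Omega)$ is a *Fréchet normal* at $(y,\lambda)\in\mathbb K$ if

$$\langle\nu,y'-y\rangle+\langle\lambda'-\lambda,w\rangle\le o\big(\|y'-y\|+\|\lambda'-\lambda\|\big)\qquad\text{for }(y',\lambda')\in\mathbb K.$$

It is a *limiting normal* at $(y,\lambda)$ if it is the weak limit of a sequence of Fréchet normals $(\nu_n,w_n)$ at points $(y_n,\lambda_n)\in\mathbb K$ that converge strongly to $(y,\lambda)$.

**Lemma 2.2.** Let $t>0$. If $(y,\lambda)$, $(y+tw,\lambda)$ and $(y,\lambda+t\nu)$ belong to $\mathbb K$, then $(\nu,w)$ is a Fréchet normal at $(y,\lambda)$.

*Proof.* The hypothesis gives $\langle\nu,y\rangle=\langle\lambda,w\rangle=0$. For $(y',\lambda')\in\mathbb K$ it also gives $\langle\lambda+t\nu,y'\rangle\le0$ and $\langle\lambda',y+tw\rangle\le0$. Therefore

$$t\langle\nu,y'-y\rangle+t\langle\lambda'-\lambda,w\rangle\le-\langle\lambda,y'\rangle-\langle\lambda',y\rangle=\langle\lambda'-\lambda,y'-y\rangle.$$

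The right-hand side is at most $\|\lambda'-\lambda\|\,\|y'-y\|$. ∎

## 3 Stationarity systems for (1.1)

### 3.1 The cones

From now on, $(\bar y,\bar\lambda)\in\mathbb K$ is arbitrary and fixed. Relations between subsets of $\Omega$ are understood up to capacity zero. We put

$$Z(A):=\{z\in H_0^1(\Omega)\mid z=0\text{ q.e. on }A\}.$$

The active set is $\mathcal A:=\{\bar y=0\}$. The strictly active set $\mathcal A_s$ is the fine support of $\bar\lambda$. By definition, this is the largest quasi-closed set such that

$$v\in Z(\mathcal A_s)\iff\langle\bar\lambda,|v|\rangle=0\qquad\text{for all }v\in H_0^1(\Omega).\tag{3.1}$$

(For completeness, Section 4.1 recalls its short construction.) The choice $v=\bar y$ shows $\mathcal A_s\subset\mathcal A$. The biactive set is $\mathcal B:=\mathcal A\setminus\mathcal A_s$.

Each disjoint decomposition $\mathcal B=\hat{\mathcal I}\cup\hat{\mathcal B}\cup\hat{\mathcal A}_s$ determines a cone

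$$\hat{\mathcal K}=\hat{\mathcal K}(\hat{\mathcal B},\hat{\mathcal A}_s):=\{z\in Z(\mathcal A_s\cup\hat{\mathcal A}_s)\mid z\ge0\text{ q.e. on }\hat{\mathcal B}\}.$$

All these cones satisfy

$$Z(\mathcal A)=\hat{\mathcal K}(\emptyset,\mathcal B)\subset\hat{\mathcal K}\subset\hat{\mathcal K}(\emptyset,\emptyset)=Z(\mathcal A_s).\tag{3.2}$$

As in [Harder, Wachsmuth, 2017], the stationarity systems are given by

$$
\begin{aligned}
\mathcal N^{\rm strong}&:=\hat{\mathcal K}(\mathcal B,\emptyset)^\circ\times\hat{\mathcal K}(\mathcal B,\emptyset),\\
\mathcal N^{\rm M}&:=\textstyle\bigcup\,\hat{\mathcal K}^\circ\times\hat{\mathcal K}\qquad\text{(union over all decompositions of }\mathcal B),\\
\mathcal N^{\rm weak}&:=Z(\mathcal A)^\circ\times Z(\mathcal A_s),\\
\mathcal N^{\rm C}&:=\{(\nu,w)\in\mathcal N^{\rm weak}\mid\langle\nu,\varphi w\rangle\le0\text{ for all }0\le\varphi\in W^{1,\infty}(\Omega)\}.
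\end{aligned}
$$

Here $\hat{\mathcal K}(\mathcal B,\emptyset)$ is the critical cone $\{z\mid z\ge0\text{ q.e. on }\mathcal A,\ \langle\bar\lambda,z\rangle=0\}$. This follows from (3.1), since $\langle\bar\lambda,z\rangle=\langle\bar\lambda,|z|\rangle$ whenever $z\ge0$ q.e. on $\mathcal A$.

Finally, $\mathcal N^{\lim}$ is the set of limiting normals at $(\bar y,\bar\lambda)$, and $\mathcal N^{\rm Clarke}$ is its closed convex hull.

### 3.2 M-stationarity and the limiting normal cone

**Theorem 3.1.** We have $\mathcal N^{\rm M}\subset\mathcal N^{\lim}$. The approximating Fréchet normals can be chosen to converge strongly.

*Proof.* Let $(\nu,w)\in\hat{\mathcal K}^\circ\times\hat{\mathcal K}$, and put

$$P:=\mathcal N_K(\bar y+w^-),\qquad Q:=\mathcal N_K(\bar y+|w|).$$

By Lemma 2.1, every $z\in(P-Q)^\circ=P^\circ\cap(-Q^\circ)$ satisfies

$$z\ge0\ \text{ q.e. on }\mathcal A\cap\{w\ge0\},\qquad z=0\ \text{ q.e. on }\mathcal A\cap\{w=0\}.$$

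Since $w\in\hat{\mathcal K}$, the first set contains $\hat{\mathcal B}$ and the second contains $\mathcal A_s\cup\hat{\mathcal A}_s$. Thus $(P-Q)^\circ\subset\hat{\mathcal K}$, and the bipolar theorem gives $\nu\in\overline{P-Q}$.

Choose $a_n\in P$ and $b_n\in Q$ with $\nu_n:=a_n-b_n\to\nu$. Choose $t_n>0$ with $t_n\to0$ and $t_nb_n\to0$. Then

$$y_n:=\bar y+t_nw^-\to\bar y,\qquad\lambda_n:=\bar\lambda+t_nb_n\to\bar\lambda.$$

Elements of $P$ annihilate $\bar y$ and $w^-$. Elements of $Q$ annihilate $\bar y$, $w^-$ and $w^+$. By (3.1), we have $\bar\lambda\in Q$ and hence $\lambda_n\in Q$. Consequently, the three points

$$(y_n,\lambda_n),\qquad(y_n+t_nw,\lambda_n)=(\bar y+t_nw^+,\lambda_n),\qquad(y_n,\lambda_n+t_n\nu_n)=(y_n,\bar\lambda+t_na_n)$$

lie in $\mathbb K$. By Lemma 2.2, $(\nu_n,w)$ is a Fréchet normal at $(y_n,\lambda_n)$. ∎

### 3.3 Weak stationarity and the limiting normal cone

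The upper estimate originates in [Wachsmuth, 2016, proof of Lemma 4.4]. We include a direct proof by truncation, for which we claim no new idea.

**Theorem 3.2.** We have $\mathcal N^{\lim}\subset\mathcal N^{\rm weak}$.

*Proof.* Let $(\nu_n,w_n)\rightharpoonup(\nu,w)$ be Fréchet normals at $(y_n,\lambda_n)\to(\bar y,\bar\lambda)$. For $0\le z\le y_n$ and $|s|\le1$, the points $(y_n+sz,\lambda_n)$ and $(y_n,\lambda_n+s\operatorname{sign}(w_n)\lambda_n)$ lie in $\mathbb K$; see (2.1). Letting $s\to0$ from both sides in the definition of a Fréchet normal gives

$$\langle\nu_n,z\rangle=0\ \text{ for }0\le z\le y_n,\qquad\langle\lambda_n,|w_n|\rangle=0.\tag{3.3}$$

The continuous seminorm $v\mapsto-\langle\bar\lambda,|v|\rangle$ is weakly lower semicontinuous. Hence

$$0\le-\langle\bar\lambda,|w|\rangle\le\liminf_n\langle\lambda_n-\bar\lambda,|w_n|\rangle=0,$$

that is, $w\in Z(\mathcal A_s)$.

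For $0\le z\le\bar y$, (P1) and (3.3) give $\langle\nu,z\rangle=\lim_n\langle\nu_n,\min(z,y_n)\rangle=0$. Now let $z\in Z(\mathcal A)$. By Lemma 2.1 applied to $-z$, there are $z_k\to z$ and $c_k\ge0$ with $z_k\le c_k\bar y$. Thus $\langle\nu,z^+\rangle=\lim_k\langle\nu,z_k^+\rangle=0$. Replacing $z$ by $-z$ gives $\langle\nu,z^-\rangle=0$. Hence $\nu\in Z(\mathcal A)^\circ$. ∎

### 3.4 Comparison

**Theorem 3.3 (Harder, Wachsmuth).** For every bounded open $\Omega\subset\mathbb R^d$, $d\ge1$, and every $(\bar y,\bar\lambda)\in\mathbb K$,

$$\mathcal N^{\rm strong}\subset\mathcal N^{\rm M}\subset\mathcal N^{\rm C}\subset\mathcal N^{\rm weak},\qquad\mathcal N^{\rm M}\subset\mathcal N^{\lim}\subset\mathcal N^{\rm weak}=\mathcal N^{\rm Clarke}.$$

*Proof.* In the first chain, the outer inclusions hold by definition. The middle one follows from (3.2) and from $\varphi\hat{\mathcal K}\subset\hat{\mathcal K}$ for $0\le\varphi\in W^{1,\infty}(\Omega)$.

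The inclusions of the second chain are Theorems 3.1 and 3.2. Every $(\nu,w)\in\mathcal N^{\rm weak}$ is the midpoint of $(2\nu,0)$ and $(0,2w)$, and both lie in $\mathcal N^{\rm M}$ by the two equalities in (3.2). So the closed subspace $\mathcal N^{\rm weak}$ is the convex hull of $\mathcal N^{\rm M}$, and therefore of $\mathcal N^{\lim}$. ∎

## 4 Strictness of the inclusions

### 4.1 The role of the biactive set

We first write $\mathcal A_s$ as a zero set, in the manner of [Stollmann, 1993]. Let $(e_k)$ be dense in the unit ball of $K\cap\bar\lambda^\perp$, and put $e:=\sum_k2^{-k}e_k\in K\cap\bar\lambda^\perp$. By (P2), every element of $K\cap\bar\lambda^\perp$ vanishes q.e. on $\{e=0\}$. By (P3), $\bar\lambda$ is concentrated on $\{e=0\}$. So this quasi-closed set has property (3.1). Taking $v=e$ shows that it contains every other set with that property. Hence $\mathcal A_s=\{e=0\}$.

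The separating pairs in the next proof follow [Harder, Wachsmuth, 2017, Theorem 5.7]. The measure they require comes directly from Lemma 2.1.

**Theorem 4.1.** If $\operatorname{cap}(\mathcal B)=0$, all cones in Theorem 3.3 coincide. If $\operatorname{cap}(\mathcal B)>0$, then

$$\mathcal N^{\rm strong}\subsetneq\mathcal N^{\rm M}\subsetneq\mathcal N^{\rm C}\subsetneq\mathcal N^{\rm weak}.$$

*Proof.* In the first case, equality holds in (3.2), so $\mathcal N^{\rm strong}=\mathcal N^{\rm weak}$.

In the second case, put $\theta:=\min(e,1)$. This function is positive on $\mathcal B$, so $-\theta\notin\mathcal N_K(\bar y)^\circ$ by Lemma 2.1. Hence there is $\xi$ such that

$$\theta\in Z(\mathcal A_s),\qquad0\le\theta\le1,\qquad\xi\in-\mathcal N_K(\bar y)\subset Z(\mathcal A)^\circ,\qquad\langle\xi,\theta\rangle>0.\tag{4.1}$$

Then $(0,-\theta)\in\mathcal N^{\rm M}\setminus\mathcal N^{\rm strong}$. The test function $\varphi=1$ shows $(\xi,\theta)\in\mathcal N^{\rm weak}\setminus\mathcal N^{\rm C}$.

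Finally, $(\xi,-\theta)\in\mathcal N^{\rm C}$. If $-\theta\in\hat{\mathcal K}$, then $\theta$ vanishes q.e. on $\hat{\mathcal B}\cup\hat{\mathcal A}_s\cup\mathcal A_s$. This gives $\theta\in\hat{\mathcal K}$ and thus $\xi\notin\hat{\mathcal K}^\circ$. So $(\xi,-\theta)\notin\mathcal N^{\rm M}$. ∎

### 4.2 The limiting normal cone for $d\ge2$

We approximate a measure by measures that live on sets of small capacity. The use of many small balls of critical size is classical; see [Cioranescu, Murat, 1997] and, for random centres, [Kac, 1974]. It was applied to $\mathcal N^{\lim}$ in [Harder, Wachsmuth, 2018]. Here a second-moment bound suffices, and no homogenized limit has to be identified.

**Lemma 4.2.** Let $d\ge2$ and $\varepsilon>0$. Let $\xi\in H^{-1}(\Omega)$ be a probability measure with compact support in $\Omega$. Then there are $\xi_n\in-K^\circ$ and $u_n\in K$ such that

$$\xi_n\rightharpoonup\xi\ \text{ in }H^{-1}(\Omega),\qquad\|u_n\|\le\varepsilon,\qquad u_n=1\ \ \xi_n\text{-a.e.}$$

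*Proof.* Fix $0<R<\operatorname{dist}(\operatorname{supp}\xi,\partial\Omega)$. Let $\sigma_r$ be the uniform probability measure on the sphere $\partial B_r$ about the origin. Let $\|\cdot\|_*$ be the translation-invariant Hilbert norm of $H^{-1}(\mathbb R^d)=H^1(\mathbb R^d)^\star$. The trace theorem gives $\|\sigma_r\|_*<\infty$, and a cut-off function gives $\|\xi\|_*<\infty$.

For $0<r<R$, let $h_r$ be the continuous radial function that equals $1$ on $B_r$, vanishes outside $B_R$, and is harmonic in between. Its radial derivative at $s\in(r,R)$ is $-c(r)/|\partial B_s|$, where $c(r)^{-1}:=\int_r^R|\partial B_s|^{-1}\,\mathrm ds$. Hence

$$\|\nabla h_r\|_{L^2}^2=c(r),\qquad-\Delta h_r=c(r)(\sigma_r-\sigma_R).$$

Since $d\ge2$, there are radii $r_n\to0$ with $c(r_n)=\varepsilon^2/n$. The two identities give $\|\sigma_{r_n}\|_*\le\|\sigma_R\|_*+\sqrt n/\varepsilon$.

Let $x_1,x_2,\dots$ be independent random points with law $\xi$, and set

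$$\xi_n:=\frac1n\sum_{i=1}^n\sigma_{r_n}(\cdot-x_i),\qquad u_n:=\max_{i\le n}h_{r_n}(\cdot-x_i).$$

Almost surely, $u_n\in K$, $u_n=1$ on $\operatorname{supp}\xi_n$, and $\|u_n\|^2\le n\,c(r_n)=\varepsilon^2$. Independence yields

$$\mathbb E\|\xi_n\|_*^2=\frac1n\|\sigma_{r_n}\|_*^2+\frac{n-1}n\|\xi*\sigma_{r_n}\|_*^2\le\big(\|\sigma_R\|_*+1/\varepsilon\big)^2+\|\xi\|_*^2.$$

By Fatou's lemma, $(\xi_n)$ almost surely has a subsequence that is bounded in $H^{-1}(\mathbb R^d)$, hence in $H^{-1}(\Omega)$.

The strong law of large numbers, applied to a countable dense subset of $C(\overline\Omega)$, shows that the empirical measures of the $x_i$ almost surely converge weakly to $\xi$. Since $r_n\to0$, it follows that $\xi_n\to\xi$ as distributions. Fix an outcome with all these properties and pass to the bounded subsequence. ∎

**Theorem 4.3.** If $d\ge2$ and $\operatorname{cap}(\mathcal B)>0$, then $\mathcal N^{\lim}\not\subset\mathcal N^{\rm C}$. In particular, $\mathcal N^{\rm M}\subsetneq\mathcal N^{\lim}$.

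Sets of positive Lebesgue measure have positive capacity, so this includes the last assertion of [Harder, Wachsmuth, 2017, Theorem 5.7].

*Proof.* Take $\theta$ and $\xi$ from (4.1). After multiplying $\xi$ by a suitable non-negative function in $C_c^\infty(\Omega)$, we may assume that it is a probability measure with compact support. Apply Lemma 4.2 with $\varepsilon<\langle\xi,\theta\rangle/\|\xi\|$.

Since $\langle\xi_n,\bar y\rangle\to\langle\xi,\bar y\rangle=0$, there are $\tau_n>0$ with $\tau_n\to0$ and $\langle\xi_n,\bar y\rangle\le\tau_n^2$. Put

$$\nu_n:=\chi_{\{\bar y\le\tau_n\}}\xi_n,\qquad w_n:=(\theta-u_n)^+,\qquad y_n:=(\bar y-\tau_n)^+,\qquad\lambda_n:=\bar\lambda-\nu_n/n.$$

By (2.1), $(\nu_n)$ is bounded. By Markov's inequality, $\xi_n-\nu_n$ has mass at most $\tau_n$. Hence $\nu_n\rightharpoonup\xi$. Moreover, $(y_n,\lambda_n)\to(\bar y,\bar\lambda)$.

The non-negative functions $y_n$ and $w_n$ vanish a.e. with respect to both $\bar\lambda$ and $\nu_n$. So Lemma 2.2 with $t=1/n$ shows that $(\nu_n,w_n)$ is a Fréchet normal at $(y_n,\lambda_n)$. A subsequence of the bounded sequence $(w_n)$ has a weak limit $w$, and then $(\xi,w)\in\mathcal N^{\lim}$. From $w_n\ge\theta-u_n$ we obtain

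$$\langle\xi,w\rangle\ge\langle\xi,\theta\rangle-\varepsilon\|\xi\|>0.$$

Thus $(\xi,w)\notin\mathcal N^{\rm C}$. ∎

### 4.3 The limiting normal cone for $d=1$

The restriction on the dimension in Theorem 4.3 is necessary, by [Harder, Wachsmuth, 2017, Theorem 5.4]. As in [Outrata, Jarušek, Stará, 2011; Wachsmuth, 2016], the reason is the compact embedding $H_0^1(\Omega)\hookrightarrow C_0(\Omega)$ for $d=1$. In this case "q.e." means everywhere.

**Theorem 4.4.** If $d=1$, then $\mathcal N^{\lim}=\mathcal N^{\rm M}$.

*Proof.* By Theorem 3.1, only "$\subset$" remains. Take $(\nu,w)\in\mathcal N^{\lim}$ and sequences as in the proof of Theorem 3.2. Then $y_n\to\bar y$ and $w_n\to w$ uniformly. If $y_n(x)=0$, then $(y_n,\lambda_n-s\delta_x)\in\mathbb K$ for all $s\ge0$, which forces $w_n(x)\ge0$.

Let $\hat{\mathcal I}$, $\hat{\mathcal B}$ and $\hat{\mathcal A}_s$ be the parts of $\mathcal B$ on which $w<0$, $w>0$ and $w=0$, respectively. Theorem 3.2 gives $w\in\hat{\mathcal K}$. Let $z\in\hat{\mathcal K}$ and $\tau>0$, and put $z_\tau:=(z-\tau)^+-(z+\tau)^-$.

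We have $\bar y+|w|>0$ on the compact set $\{|z|\ge\tau\}$, and $\bar y+w^->0$ on the compact set $\{z\le-\tau\}$. For large $n$, both inequalities persist with $(y_n,w_n)$ in place of $(\bar y,w)$. The first gives $\langle\lambda_n,z_\tau\rangle=0$, because $\lambda_n$ is concentrated on $\{y_n+|w_n|=0\}$ by (3.3). The second gives $y_n>0$ on $\{z\le-\tau\}$, because $w_n^-=0$ wherever $y_n=0$.

Hence $(y_n+sz_\tau,\lambda_n)\in\mathbb K$ for small $s\ge0$, and so $\langle\nu_n,z_\tau\rangle\le0$. Letting $n\to\infty$ and then $\tau\to0$ yields $\langle\nu,z\rangle\le0$. Thus $\nu\in\hat{\mathcal K}^\circ$. ∎

## 5 Conclusion

The comparison theorem (1.2) follows from the bipolar theorem, Lemma 2.2 and the basic properties (P1)–(P3) of Sobolev functions. The simplification comes from approximating the multiplier $\nu$ first and letting that approximation determine the nearby point of $\mathbb K$. Lemma 2.2 also produces the limiting normals in Theorem 4.3. By Theorems 4.1, 4.3 and 4.4, the equality $\mathcal N^{\lim}=\mathcal N^{\rm M}$ holds if and only if $d=1$ or $\operatorname{cap}(\mathcal B)=0$.

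These results compare cones. They do not decide whether every local minimizer of (1.1) is M-stationary when $d\ge2$.
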